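\documentclass[11pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bm,cite,algorithm}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\br}{\mathbf{r}}

\title{A One-Dimensional Equilibrium Proof for Power Control in Open-Loop
Overlaid Network MIMO Systems with Partial Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an open-loop overlaid network MIMO system, each of $K$ base stations (BSs)
divides its power between one private mobile station (MS) and a group of common
MSs. Yu, Zhang and Lau modeled this division as a partial cooperative game and
proved that it has exactly one pure Nash Equilibrium (NE). They obtained
existence from the Debreu--Fan--Glicksberg theorem and uniqueness from a separate
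case analysis. In this paper, we give a shorter and elementary proof for the same
model, with any number of BSs, any nonempty set of common MSs and arbitrary
positive parameters. A sign comparison identifies the equilibria with the zeros
of one continuous, strictly increasing function of a real variable. The
intermediate value theorem then gives existence and uniqueness together. The same
function yields the convergence of their distributive bisection algorithm. As a
by-product, we show that the NE maximizes the smallest of the $K$ payoffs.
\end{abstract}

\section{Introduction}
Cooperation among base stations (BSs) can turn inter-cell interference into useful
signal for the mobile stations (MSs) at the cell edge. When the MSs move quickly,
such cooperation has to be organized from long-term channel statistics. In the
overlaying scheme of Yu, Zhang and Lau \cite{YZL}, every BS sends a private
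codeword to a nearby MS, and all BSs send a common codeword to the edge MSs. Each
BS chooses how much of its power goes to the common codeword. The main theorem of
\cite{YZL} states that the resulting game has exactly one pure Nash Equilibrium
(NE). A second theorem states that a distributive algorithm converges to it.

The proof in \cite{YZL}, which is the only one we know of for this game, treats the
two halves of the main theorem by different methods.
\begin{itemize}
\item{\bf Existence by a Fixed Point Theorem in Dimension $K$:}
The payoffs are shown to be continuous and quasi-concave, and the equilibrium
theorem of Debreu, Fan and Glicksberg \cite{Debreu,Fan,Glicksberg} is applied.
That theorem rests on a fixed point theorem of Kakutani type.

\item{\bf Uniqueness by Case Analysis:}
After two lemmas, two hypothetical equilibria are compared in three cases, the
last of which has three subcases. A further lemma is then used for the algorithm.
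\end{itemize}

Related games have long been studied in economics. When the players interact
through one aggregate quantity, one can express each action in terms of the
aggregate and solve a scalar consistency equation. This idea goes back to Selten
\cite{Selten} and to Szidarovszky and Yakowitz \cite{SY}. Cornes and Hartley
\cite{CH} developed it for public goods in terms of {\em replacement functions}.
Payoffs that are the minimum of a private and a common objective go back to
Germeier and Vatel' \cite{GV}. Existence and efficiency results for general
classes of games with payoffs of minimum type are given in \cite{Kukushkin,HKM}.
The closest precedent for our argument is in \cite{YZL} itself. Its Appendix~C
expresses the NE through a single number, after existence and uniqueness have been
established.

In this paper, we apply the replacement function idea to show that this
expression is {\em equivalent} to the equilibrium condition. It therefore proves
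the main theorem on its own, and quasi-concavity, the fixed point theorem and the
case analysis can all be dropped. The only outside result we use is the
intermediate value theorem, and no lemma of \cite{YZL} is assumed. The proof
consists of the definitions \eqref{eqn:xi}--\eqref{eqn:F} and the three short
steps of Appendix~\ref{pf:NE}.

\subsection{Notations}
Vectors are set in boldface, $\mathbf 1$ is the all-ones vector and $\preceq$ is
the componentwise order. The vector $\bth_{-k}$ is $\bth$ without its $k$-th entry.
Logarithms are to base $2$, and the sign of a real number is $-1$, $0$ or $1$. By
IVT we mean the following form of the intermediate value theorem: a continuous,
strictly increasing function on an interval that takes a value $\le 0$ and a value
$\ge 0$ has exactly one zero.

\section{System Model}
\label{sect:model}
There are $K\ge1$ BSs. The $k$-th BS has power $P_k$ and serves one private MS
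$l_k$. All BSs jointly serve a finite, nonempty set $\mathcal U^c$ of common MSs.
The long-term gain from BS $k$ to MS $m$ is $L_{mk}$, and the priority weight of MS
$m$ is $w_m$. The private and common space-time codes have rates $R^p_k$ and $R^c$.
Common MS $j$ owns $D_j$ of the $D$ common streams. As in \cite{YZL}, all these
parameters are positive, and this is assumed throughout. Put $\omega_j=w_jD_j/D$
and $\omega=\min_{j\in\mathcal U^c}\omega_j$.

BS $k$ spends a fraction $\theta_k\in[0,1]$ of its power on the common codeword.
A common MS treats the private codewords as noise, so its long-term signal to
interference plus noise ratio (SINR) is
\begin{equation}
\gamma_j(\bth)=\frac{\sum_{k=1}^K P_kL_{jk}R^c\,\theta_k}
{1+\sum_{k=1}^K P_kL_{jk}R^p_k\,(1-\theta_k)},\qquad j\in\mathcal U^c .
\end{equation}
A private MS decodes and cancels the common codeword before decoding its own. The
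weighted rates attached to these three decoding operations are
\begin{align}
g(\bth)&=\min_{j\in\mathcal U^c}\ \omega_j\log\big(1+\gamma_j(\bth)\big),\\
h_k(\theta_k)&=\omega\log\Big(1+\frac{P_kL_{l_kk}R^c\,\theta_k}
{1+P_kL_{l_kk}R^p_k\,(1-\theta_k)}\Big),\\
f_k(\theta_k)&=w_{l_k}\log\big(1+P_kL_{l_kk}R^p_k\,(1-\theta_k)\big).
\label{eqn:f}
\end{align}
In \cite{YZL}, $\theta_k$, $g$, $h_k$ and $f_k$ are written $\theta^c_k$, $g^1$,
$g^2_k$ and $f^2_k$.\footnote{These expressions arise in \cite{YZL} as
approximations of ergodic rates. The game is defined there by the expressions
themselves, so the accuracy of the approximation plays no role here.}

All three functions are continuous and nonnegative, and $h_k(0)=f_k(1)=0$.
Raising $\theta_k$ raises the numerators and lowers the denominators of the two
fractions above. Hence $g$ is strictly increasing in every coordinate and $h_k$ is
strictly increasing. The function $f_k$ is strictly decreasing.

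\section{Problem Formulation}
The {\em partial cooperative game} $\mathscr G$ of \cite{YZL} has the BSs as
players. Player $k$ chooses $\theta_k\in[0,1]$ and receives
\begin{equation}
\mathfrak C_k(\bth)=\min\big\{g(\bth),\,h_k(\theta_k),\,f_k(\theta_k)\big\}.
\end{equation}

\begin{Def}[Nash Equilibrium]
A profile $\bth\in[0,1]^K$ is a (pure) NE of $\mathscr G$ if, for every $k$, the
entry $\theta_k$ maximizes $\mathfrak C_k(\,\cdot\,,\bth_{-k})$ over $[0,1]$.
\end{Def}

The problem is to show that there is exactly one such profile and that the BSs
can find it from scalar feedback.

\section{Equilibrium and Distributive Long-term Power Allocation}

\subsection{Existence and Uniqueness}
Formula \eqref{eqn:f} defines a decreasing bijection from $(-\infty,1]$ onto
$[0,\infty)$, whose inverse is
\begin{equation}\label{eqn:xi}
\xi_k(A)=1-\frac{2^{A/w_{l_k}}-1}{P_kL_{l_kk}R^p_k},\qquad A\ge0 .
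\end{equation}
The function $h_k-f_k$ is continuous and strictly increasing on $[0,1]$, negative
at $0$ and positive at $1$. By the IVT it has exactly one zero $\eta_k\in(0,1)$.

\begin{Def}[Replacement Function]
For $A\ge 0$, let $\br(A)\in[0,1]^K$ have the entries
\begin{equation}\label{eqn:r}
r_k(A)=\max\{\xi_k(A),\,\eta_k\},
\end{equation}
and let
\begin{equation}\label{eqn:F}
F(A)=A-g\big(\br(A)\big).
\end{equation}
\end{Def}

Thus, when a level $A$ is announced, BS $k$ offers its private MS the weighted rate
$A$, subject to keeping $\theta_k\ge\eta_k$. The number $F(A)$ is the gap between
the announced level and the level that the common MSs then observe.

\begin{Thm}[Existence and Uniqueness of NE]\label{thm:NE}
For every choice of the positive parameters of Section~\ref{sect:model}, the game
$\mathscr G$ has exactly one NE. It is $\bth^\star=\br(A^\star)$, where $A^\star$
is the unique zero of $F$ on $[0,\infty)$.
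\end{Thm}
\begin{IEEEproof} See Appendix~\ref{pf:NE}. \end{IEEEproof}

\begin{Rem}[Relation to the Original Proof]
The first sentence of Theorem~\ref{thm:NE} is \cite[Theorem~1]{YZL}. Step~1 of our
proof rederives the balance condition of \cite[Lemma~3]{YZL} by the same crossing
argument, and the map \eqref{eqn:r} is the update used in
\cite[Algorithm~2]{YZL}. The simplification lies in Steps~2 and~3, which replace
both the existence proof and the case analysis of \cite[Appendix~B]{YZL}.
\end{Rem}

\subsection{Algorithm Description}
Algorithm~2 of \cite{YZL} is written as a bisection on the SINR of one common MS,
while its analysis there bisects on the value of $g$. To cover both forms, fix a
continuous increasing bijection $\psi$ of $[0,\infty)$ and let the feedback be
$S(\bth)=\psi^{-1}(g(\bth))$. With one common MS and
$\psi(\Gamma)=\omega\log(1+\Gamma)$, the feedback is the SINR of that MS. With
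$\psi(\Gamma)=\Gamma$ it is $g$, which the BSs can compute from the SINRs broadcast
by any number of common MSs.

\begin{algorithm}
\caption{Distributive Bisection of Yu, Zhang and Lau}\label{alg}
\begin{itemize}
\item{\bf Step 1: Initialization.} Each BS computes $\eta_k$. Set $i=1$,
$\Gamma_{\min}(1)=S(\bet)$, $\bth(1)=\br(\psi(\Gamma_{\min}(1)))$ and
$\Gamma_{\max}(1)=S(\bth(1))$.
\item{\bf Step 2: Update.} Increase $i$ by one. Let $\Gamma(i)$ be the midpoint of
$[\Gamma_{\min}(i-1),\Gamma_{\max}(i-1)]$. BS $k$ sets
$\theta_k(i)=r_k(\psi(\Gamma(i)))$.
\item{\bf Step 3: Feedback.} The BSs learn $\overline\Gamma(i)=S(\bth(i))$.
\item{\bf Step 4: Test.} Stop if $\Gamma(i)=\overline\Gamma(i)$. Otherwise form
$[\Gamma_{\min}(i),\Gamma_{\max}(i)]$ by moving one endpoint of the previous
interval to $\Gamma(i)$: the lower one if $\Gamma(i)<\overline\Gamma(i)$, and the
upper one if $\Gamma(i)>\overline\Gamma(i)$. Return to Step~2.
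\end{itemize}
\end{algorithm}

\begin{Thm}[Convergence]\label{thm:conv}
Algorithm~\ref{alg} either stops at $\bth^\star$ or produces a sequence
$\bth(i)\to\bth^\star$. With $\Gamma^\star=\psi^{-1}(A^\star)$, every executed
iteration $i\ge2$ satisfies
\begin{equation}\label{eqn:rate}
|\Gamma(i)-\Gamma^\star|\le2^{1-i}\big(\Gamma_{\max}(1)-\Gamma_{\min}(1)\big).
\end{equation}
\end{Thm}
\begin{IEEEproof} See Appendix~\ref{pf:conv}. \end{IEEEproof}

This recovers \cite[Theorem~2]{YZL}. The formula for $\bth^\star$ also gives an
efficiency property of the kind known for other games of minimum type
\cite{Kukushkin,HKM}. It is not needed for the two theorems.

\begin{Cor}[Max-Min Optimality]\label{cor:opt}
The NE maximizes $\min_k\mathfrak C_k(\bth)$ over $[0,1]^K$.
\end{Cor}
\begin{IEEEproof} See Appendix~\ref{pf:opt}. \end{IEEEproof}

\begin{Rem}[Centralized Power Allocation]
The centralized objective of \cite[Definition~2]{YZL} is obtained from
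$\min_k\mathfrak C_k$ by replacing every $\omega_j$ in $g$ with $\omega$. If the
$\omega_j$ are all equal, for instance if there is one common MS, the two
objectives coincide. In that case the NE, which is close to optimal in the
simulations of \cite{YZL}, is exactly optimal. We do not claim this for unequal
$\omega_j$.
\end{Rem}

\section{Numerical Example}
The following example uses both branches of \eqref{eqn:r} and can be checked by
hand. Take $K=2$ and one common MS $j$, with all weights, code rates and $D_j/D$
equal to $1$. Let $P_1L_{j1}=P_2L_{j2}=4$, $P_1L_{l_11}=8$ and $P_2L_{l_22}=48$.
Then $\bet=(3/4,\,7/8)$, $\xi_1(2)=5/8$ and $\xi_2(2)=15/16$, so
$\br(2)=(3/4,\,15/16)$. At this profile
\[
\gamma_j=\frac{3+15/4}{1+1+1/4}=3,\qquad g=\log 4=2 .
\]
Hence $A^\star=2$ and $\bth^\star=(3/4,\,15/16)$, with payoffs $\log3$ and $2$. The
first BS is limited by the decoding of the common codeword at its private MS, and
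the second by the common MS. In its SINR form, Algorithm~\ref{alg} starts from the
interval $[13/5,\,407/133]$, which contains $\Gamma^\star=3$.

\section{Conclusion}
The pure equilibria of the partial cooperative power control game correspond to
the zeros of the strictly increasing function $A-g(\br(A))$. This gives existence
and uniqueness in one elementary argument. It also shows that the distributive
algorithm of \cite{YZL} is a bisection search for the zero of that function.

\appendices

\section{Proof of Theorem \ref{thm:NE}}
\label{pf:NE}
For $\bth\in[0,1]^K$, put
\[
\Delta_k(\bth)=\min\{g(\bth),h_k(\theta_k)\}-f_k(\theta_k).
\]

{\em Step 1: $\bth$ is a NE if and only if $\Delta_k(\bth)=0$ for all $k$.}
Fix $\bth_{-k}$. As functions of $\theta_k$, the term $\min\{g,h_k\}$ increases
strictly from the value $0$, and $f_k$ decreases strictly to the value $0$. By the
IVT they meet exactly once. The payoff $\mathfrak C_k$ equals the increasing term
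before the meeting point and the decreasing term after it. So the meeting point is
its only maximizer.

{\em Step 2: $\bth$ is a NE if and only if $\bth=\br(g(\bth))$.}
The number $\Delta_k(\bth)$ is the minimum of $g(\bth)-f_k(\theta_k)$ and
$h_k(\theta_k)-f_k(\theta_k)$. The first has the sign of
$\theta_k-\xi_k(g(\bth))$, because $\xi_k$ is the decreasing inverse of $f_k$. The
second has the sign of $\theta_k-\eta_k$. The sign of a minimum is the minimum of
the signs, so $\Delta_k(\bth)$ has the sign of
\[
\min\big\{\theta_k-\xi_k(g(\bth)),\ \theta_k-\eta_k\big\}
=\theta_k-r_k\big(g(\bth)\big).
\]
The claim now follows from Step~1.

{\em Step 3: The equation $\bth=\br(g(\bth))$ has exactly one solution.}
Each $r_k$ is continuous and nonincreasing, so $F(A)=A-g(\br(A))$ is continuous and
strictly increasing. Since $0\le g\le g(\mathbf 1)$, we have
$F(0)\le0\le F(g(\mathbf 1))$. By the IVT, $F$ has exactly one zero $A^\star$. The
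profile $\bth^\star=\br(A^\star)$ satisfies $g(\bth^\star)=A^\star$, so it is a
solution. Conversely, any solution $\bth$ satisfies $F(g(\bth))=0$. Hence
$g(\bth)=A^\star$ and $\bth=\br(A^\star)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:conv}}
\label{pf:conv}
The map $S$ is increasing, the map $\br\circ\psi$ is continuous and nonincreasing,
and we have $S(\bth^\star)=\Gamma^\star$ and $\br(\psi(\Gamma^\star))=\bth^\star$.
From $\bet\preceq\bth^\star$ we get $\Gamma_{\min}(1)\le\Gamma^\star$. This gives
$\bth^\star\preceq\bth(1)$, and hence $\Gamma^\star\le\Gamma_{\max}(1)$. So the
initial interval contains $\Gamma^\star$.

Since $\psi(\Gamma(i))-\psi(\overline\Gamma(i))=F(\psi(\Gamma(i)))$, and both $\psi$
and $F$ are strictly increasing, $\Gamma(i)-\overline\Gamma(i)$ has the sign of
$\Gamma(i)-\Gamma^\star$. The algorithm therefore stops only if
$\Gamma(i)=\Gamma^\star$, in which case $\bth(i)=\bth^\star$. Otherwise it keeps
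the half of the interval that contains $\Gamma^\star$. This proves
\eqref{eqn:rate}. If the algorithm never stops, continuity gives
$\bth(i)=\br(\psi(\Gamma(i)))\to\bth^\star$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:opt}}
\label{pf:opt}
Let $c_k=f_k(\eta_k)=h_k(\eta_k)$. This is the largest value of $\min\{h_k,f_k\}$,
so $\mathfrak C_k\le c_k$ everywhere. By Step~1 of Appendix~\ref{pf:NE} and
\eqref{eqn:r},
\[
\mathfrak C_k(\bth^\star)=f_k\big(r_k(A^\star)\big)=\min\{A^\star,c_k\}.
\]
Let $v=\min_k\mathfrak C_k(\bth^\star)$, and suppose that every payoff at some
profile $\bth$ exceeds $v$. Then every $c_k$ exceeds $v$, which forces $v=A^\star$.
Now $f_k(\theta_k)>A^\star$ gives $\theta_k<\xi_k(A^\star)\le\theta_k^\star$ for
all $k$. Hence $\mathfrak C_1(\bth)\le g(\bth)\le g(\bth^\star)=v$, a
contradiction. \hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{YZL}
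H.~Yu, S.~Zhang, and V.~K.~N. Lau, ``Game theoretical power control for open-loop
overlaid network MIMO systems with partial cooperation,'' arXiv:1010.3810, Oct.
2010.

\bibitem{Debreu}
G.~Debreu, ``A social equilibrium existence theorem,'' {\em Proc. Nat. Acad. Sci.
USA}, vol.~38, pp. 886--893, 1952.

\bibitem{Fan}
K.~Fan, ``Fixed-point and minimax theorems in locally convex topological linear
spaces,'' {\em Proc. Nat. Acad. Sci. USA}, vol.~38, pp. 121--126, 1952.

\bibitem{Glicksberg}
I.~L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem,
with application to Nash equilibrium points,'' {\em Proc. Amer. Math. Soc.},
vol.~3, pp. 170--174, 1952.

\bibitem{Selten}
R.~Selten, {\em Preispolitik der Mehrproduktenunternehmung in der statischen
Theorie}. Berlin: Springer, 1970.

\bibitem{SY}
F.~Szidarovszky and S.~Yakowitz, ``A new proof of the existence and uniqueness of
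the Cournot equilibrium,'' {\em Int. Econ. Rev.}, vol.~18, pp. 787--789, 1977.

\bibitem{CH}
R.~Cornes and R.~Hartley, ``Weak links, good shots and other public good games:
Building on BBV,'' {\em J. Public Econ.}, vol.~91, pp. 1684--1707, 2007.

\bibitem{GV}
Yu.~B. Germeier and I.~A. Vatel', ``On games with a hierarchical vector of
interests'' (in Russian), {\em Izv. Akad. Nauk SSSR, Tekhn. Kibernet.}, no.~3, pp.
54--69, 1974.

\bibitem{Kukushkin}
N.~S. Kukushkin, ``Strong equilibrium in games with common and complementary local
utilities,'' MPRA Paper 55499, 2014.

\bibitem{HKM}
T.~Harks, M.~Klimm, and R.~H. M\"ohring, ``Strong equilibria in games with the
lexicographical improvement property,'' {\em Int. J. Game Theory}, vol.~42, no.~2,
pp. 461--482, 2013.

\end{thebibliography}
\end{document}
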